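# On the best breakdown point of difference-based scale estimators of a given order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Difference-based scale estimators are thought to lose robustness as their order $r$ grows. We show that the best attainable breakdown point increases with $r$. Take a fixed design and the scale equivariant estimators that are monotone functions of absolute differences, each involving at most $r+1$ consecutive responses and annihilating polynomials of degree less than $p$. We find their exact maximal finite sample breakdown point under replacement of responses. Its limit is $(r+1-p)/(2r+2-p)$. For equispaced designs, a local M-estimator attains this limit in heteroscedastic regression, and we compute its local breakdown point for bounded, symmetric, unimodal kernels with compact support. When $p=1$ and the errors have a density, no functional of the joint law of $r$ consecutive differences, monotone or not, improves on $r/(2r+1)$. On a lattice, the limiting monotone optimum for a window of $r+1$ sites is at least $r/(2r+1)$, with equality exactly when the window tiles the lattice.

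*Keywords:* Breakdown point; Difference order; Heteroscedasticity; Local M-estimators; Nonparametric regression

## 1. Introduction

Suppose that responses are observed at fixed points $x_1<\dots<x_n$ of $[0,1]$, with

$$Y_i=g(x_i)+\sigma(x_i)U_i,\qquad 1\le i\le n. \tag{1}$$

The functions $g$ and $\sigma>0$ are unknown, and the errors are independent with distribution $F_0$. A difference-based estimator of order $r$ estimates $\sigma$ from contrasts among $r+1$ consecutive responses, without fitting $g$. Classical examples are due to Rice (1984), Gasser et al. (1986) and, for non-constant $\sigma$, Brown and Levine (2007). Hall et al. (1990) showed that the best difference sequence of order $r$ has Gaussian efficiency $2r/(2r+1)$. We ask the corresponding question about robustness: *what is the best breakdown point available at order $r$?*

Robust proposals have concentrated on orders one and two. Ghement et al. (2008) studied M-estimators based on first differences, and Boente et al. (2010) localized them. See also Cunen and Hjort (2026) for quantiles of first differences. These M-estimators can have breakdown point $1/2$ when the contaminated errors remain independent and identically distributed.

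The known values are lower when the outliers may be placed anywhere. The adjacent triangles estimator of Rousseeuw and Hubert (1996) reaches 20%, with design points also subject to replacement. Its fixed design versions reach 25% (Gelper et al., 2009; Caliskan et al., 2009). Rousseeuw and Hubert also obtain 50%, but by comparing arbitrarily distant observations. Unfavorable placements of outliers have been studied for particular variogram and autocovariance estimators by Genton (1998), Ma and Genton (2000) and Gierse and Fried (2024). We know of no earlier bound for the whole class of estimators of a given order.

Boente et al. (2010) work at order one partly because an outlier enters more differences as the order grows, so that resistance should decrease. They also leave open the definition and computation of a local breakdown point covering both explosion and implosion.

Their reasoning about the order is right for a single difference sequence with nonzero coefficients, where we show that the monotone optimum is asymptotically $1/(r+2)$. The conclusion is reversed when several contrasts from each window are used. The optimum is then $r/(2r+1)$, half the efficiency found by Hall et al. If linear trends must be removed exactly, it is $(r-1)/(2r)$. Thus 25% is optimal among monotone estimators using triangles of three consecutive points, while four points already give $1/3$. We also solve the local problem for replacement outliers, at every order.

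Section 2 introduces the estimators. The finite sample results are in Section 3 and the asymptotic ones in Section 4. Section 5 discusses their scope. Proofs are given in the Appendix.

## 2. The estimators

Fix integers $1\le p\le r<n$ and put

$$m=r+1,\qquad d=r+1-p.$$

The *windows* are the sets $W_i=\{i,\dots,i+r\}$, $1\le i\le n-r$. A *difference of type $(r,p)$* is a nonzero linear form $c(y)=\sum_j c_jy_j$ that is supported in a window and vanishes at $(P(x_j))_j$ for every polynomial $P$ of degree less than $p$. Its support has at least $p+1$ points.

For a set $J$ of $p+1$ indices, let $\Delta_J$ be the divided difference on $\{x_j:j\in J\}$, rescaled so that the absolute values of its coefficients add up to 2. None of these $p+1$ coefficients is zero. For $p=1$, $|\Delta_Jy|$ is the distance between two responses, and for $p=2$ it is the vertical height of a triangle. Let $\mathcal C_{r,p}$ be the family of all $\Delta_J$ with $J$ inside a window. We say that $y$ is in *general position* if $\Delta_Jy\ne0$ for every $J$. Under (1), this holds almost surely when $F_0$ is continuous.

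Let $\mathcal C$ be a finite nonempty family of nonzero linear forms. We call $T:\mathbb R^n\to[0,\infty)$ a *monotone estimator based on $\mathcal C$* if, for all $\lambda>0$,

$$|c(y)|\le\lambda|c(z)|\ \text{ for all }c\in\mathcal C\quad\Longrightarrow\quad T(y)\le\lambda T(z). \tag{2}$$

Root mean squares, quantiles, trimmed means, repeated medians and M-scales of the $|c(y)|$, with nonnegative weights, all satisfy (2).

Our proposal takes $d$ *trimmed ranges* from each window:

$$R_{ij}(y)=\min_{I\subset W_i,\ |I|=m-j}\ \ \max_{J\subset I,\ |J|=p+1}|\Delta_Jy|,\qquad 0\le j<d.$$

Given weights $w_i=w_{n,i}(x)$, a score function $\chi$ and constants $a>0$ and $0<b<1$, the *pooled local M-estimator* is

$$\widehat\sigma_n(x;y)=\inf\{s>0:\ \lambda_n(s;y)\le b\},\qquad 
\lambda_n(s;y)=\sum_{i=1}^{n-r}\frac{w_i}{d}\sum_{j=0}^{d-1}\chi\Big(\frac{R_{ij}(y)}{as}\Big). \tag{3}$$

*Special cases.*

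(i) For $r=p=1$, (3) is the estimator of Boente et al. (2010).

(ii) For $r=p=2$, it is a local M-scale of the heights of adjacent triangles.

(iii) For $p=1$, $R_{ij}$ is the length of the shortest interval containing all but $j$ responses of the window. Such lengths underlie the shortest half estimator of Rousseeuw and Leroy (1988). Here all trimming levels are pooled.

*Why pooling helps.* There are about $dn$ ranges. An outlier enters $m$ windows, but it can make only one more range explode in each. We shall also see that $k$ outliers can make at most $dk$ ranges collapse. The two dangers are balanced when $mk+dk=dn$.

## 3. Finite sample properties

Let $\mathcal N_k(y)$ be the set of vectors that differ from $y$ in at most $k$ coordinates. The breakdown point of $T$ at $y$ is $k(T,y)/n$, where

$$k(T,y)=\min\Big\{k:\ \inf_{z\in\mathcal N_k(y)}T(z)=0\ \text{ or }\ \sup_{z\in\mathcal N_k(y)}T(z)=\infty\Big\}.$$

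For a set $S$ of indices, let $\mathcal C_S$ consist of the forms in $\mathcal C$ whose support avoids $S$. Define

$$\kappa(\mathcal C)=\min_S\max\{|S|,\operatorname{rank}\mathcal C_S\},\qquad 
T_{\mathcal C,k}(y)=\min_{|S|<k}\ \max_{c\in\mathcal C_S}|c(y)|,$$

where an empty maximum is zero. The estimator $T_{\mathcal C,k}$ is monotone. It trims observations, whereas the usual robust estimators trim differences.

**Proposition 3.1.** *Every monotone estimator based on $\mathcal C$ satisfies $k(T,y)\le\kappa(\mathcal C)$ for all $y$. Equality holds for $T_{\mathcal C,\kappa(\mathcal C)}$ when $y$ is outside a finite union of hyperplanes.*

The upper bound adapts the usual conflict between explosion and implosion (see Davies and Gather, 2005) to a restricted family of contrasts. Our main result evaluates it.

**Theorem 3.1.** *For any design $x_1<\dots<x_n$, let*

$$k^*=\min\{k:\ 2k+p\lfloor k/d\rfloor\ge n-p\}.$$

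(a) *Every monotone estimator based on differences of type $(r,p)$ satisfies $k(T,y)\le k^*$ for all $y$.*

(b) *The estimator $T_{\mathcal C_{r,p},k^*}$ attains this bound at every $y$ in general position.*

(c) *If $\mathcal C$ consists of the forms $\sum_{l=0}^r\gamma_ly_{i+l}$, $1\le i\le n-r$, with all $\gamma_l\neq0$, then $\kappa(\mathcal C)=\lceil(n-r)/(r+2)\rceil$.*

In particular, $k^*=\lceil r(n-1)/(2r+1)\rceil$ when $p=1$. For fixed $r$ and $p$,

$$\frac{k^*}{n}\longrightarrow\frac d{m+d}=\frac{r+1-p}{2r+2-p}.$$

**Table 1.** Limits of the best breakdown points of monotone estimators.

| Order $r$ | 1 | 2 | 3 | 4 | 10 |
|---|---|---|---|---|---|
| One sequence, nonzero coefficients | 1/3 | 1/4 | 1/5 | 1/6 | 1/12 |
| All differences, $p=1$ | 1/3 | 2/5 | 3/7 | 4/9 | 10/21 |
| All differences, $p=2$ | – | 1/4 | 1/3 | 3/8 | 9/20 |

For images and other lattice data, the shape of the window also matters. Let the responses be indexed by $V=\{1,\dots,L\}^q$, so that $n=L^q$. Fix $W\subset\mathbb Z^q$ with $r+1$ points, and put

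$$\mathcal C(W)=\{y_u-y_v:\ u,v\in V,\ u\ne v,\ u-v\in W-W\}.$$

Adding other contrasts supported by translates of $W$ does not change $\kappa$, since each is a combination of pairwise differences within its own support. We say that $W$ *tiles* if $\mathbb Z^q$ is a disjoint union of translates of $W$.

**Theorem 3.2.** *Let $L\to\infty$. If $W$ tiles, then $\kappa(\mathcal C(W))/n\to r/(2r+1)$. Otherwise, $\liminf\kappa(\mathcal C(W))/n>r/(2r+1)$.*

For example, the optimum is $3/7$ for $2\times2$ windows and $8/17$ for $3\times3$ windows. The proof compares the size of a set of deleted vertices with the number of components left, as in the graph toughness of Chvátal (1973).

## 4. Asymptotic behavior of the pooled local M-estimators

We return to model (1), fix $x\in(0,1)$, $r$ and $p$, and make the following assumptions.

**H1.** $\chi:[0,\infty)\to[0,1]$ is nondecreasing, $\chi(0)=\chi(0+)=0$ and $\chi(\infty)=1$.

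**H2.** The design is $x_i=i/(n+1)$. The weights add up to one and are proportional to $K((x-x_i)/h_n)$, where $h_n\to0$ and $nh_n\to\infty$. The kernel $K$ is a bounded even density, nonincreasing on $[0,\infty)$ and positive exactly on $(-1,1)$.

**H3.** $F_0$ is continuous, and $g$ and $\sigma$ are continuous at $x$.

Call a window *active* if its weight is positive, and let $N\sim2nh_n$ be the number of active windows. The maximal error caused by a local fraction $\epsilon$ of outliers is

$$B_n(\epsilon)=\sup\big\{|\log(\widehat\sigma_n(x;z)/\sigma(x))|:\ z\in\mathcal N_{\lfloor\epsilon N\rfloor}(Y)\big\}.$$

We define the *local breakdown point* $\epsilon^*(x)$ as the supremum of those $\epsilon$ for which $B_n(\epsilon)$ stays below some constant with probability tending to one. This is a notion local to $x$, in the spirit of Giloni and Simonoff (2005). It requires bounds against explosion and implosion that do not deteriorate with $n$.

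**Theorem 4.1.** *Let $Q(u)=\int_{-u}^uK$. Under* **H1**–**H3**,

$$\epsilon^*(x)=\min\Big\{\frac dm\,Q^{-1}(b),\ Q^{-1}(1-b)\Big\}. \tag{4}$$

*If $\epsilon>\epsilon^*(x)$, then $B_n(\epsilon)=\infty$ for all large $n$. The largest value of (4) is $d/(m+d)$, attained exactly when $K$ is uniform and $b=m/(m+d)$.*

**Remark 4.1.** At order one with uniform weights, the choices $b=1/2$ and $b=3/4$ of Boente et al. (2010) both give $1/4$, while $b=2/3$ gives $1/3$. The value $1/2$ found by Ghement et al. (2008) for $b=3/4$ therefore depends on the independence of the contaminated errors.

For $p=1$, the barrier $r/(2r+1)$ is not due to monotonicity. Let $\Pi_n(z)$ be the distribution giving mass $w_i$ to the vector $(z_{i+1}-z_i,\dots,z_{i+r}-z_{i+r-1})$.

**Theorem 4.2.** *Assume* **H2**, *let $F_0$ have a density and let $\epsilon>r/(2r+1)$. For every sufficiently large $M$ there is a distribution $\nu_M$ on $\mathbb R^r$ with the following property. Under (1) with $g=0$, both for $\sigma\equiv1$ and for $\sigma\equiv M$, there is a random sample $Z$ such that $P(Z\in\mathcal N_{\lfloor\epsilon N\rfloor}(Y))\to1$ and*

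$$\int f\,d\Pi_n(Z)\xrightarrow{p}\int f\,d\nu_M\quad\text{for every bounded Borel function }f.$$

Whatever value a functional takes at $\nu_M$, its logarithmic bias is at least $\frac12\log M$ in one of the two models. Since $M$ is arbitrary, no functional of the joint law of $r$ consecutive differences has bounded asymptotic bias beyond $r/(2r+1)$.

For the limiting distribution at the uncontaminated model we add one assumption.

**H4.** $\chi$ is continuously differentiable and, for some $u_0>0$, $\chi'>0$ on $(0,u_0)$ and $\chi=1$ on $[u_0,\infty)$. The functions $g$ and $\sigma$ are Lipschitz near $x$, and $E|U_1|^{1/2}<\infty$.

Write $\mathbf U_i=(U_i,\dots,U_{i+r})$, and define

$$\Psi(y_1,\dots,y_m)=\frac1d\sum_{j=0}^{d-1}\chi\big(R_{1j}(y)/a\big),\qquad \Lambda(t)=E\Psi(t\mathbf U_1).$$

The ranges are almost surely positive, so $a$ can be chosen to give $\Lambda(1)=b$. This is the Fisher consistency condition.

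**Theorem 4.3.** *Assume* **H1**–**H4** *and $\Lambda(1)=b$. Let $c_n=\sum_iw_i^2$, and let $s_n$ solve $\sum_iw_i\Lambda(\sigma(x_i)/s_n)=b$. Then $s_n=\sigma(x)+O(h_n)$, $\Lambda'(1)>0$ and*

$$c_n^{-1/2}\big(\widehat\sigma_n(x;Y)-s_n\big)\xrightarrow{\mathcal D}\mathrm N\Big(0,\frac{\sigma^2(x)\,v}{\Lambda'(1)^2}\Big),$$

*where $v=\operatorname{var}\Psi(\mathbf U_1)+2\sum_{l=1}^r\operatorname{cov}\big(\Psi(\mathbf U_1),\Psi(\mathbf U_{1+l})\big)$.*

**Remark 4.2.** The optimal breakdown point is compatible with the efficiency of Hall et al. (1990). Let $p=1$, and let $\widetilde\sigma_n$ be the local root mean square of their optimal differences. The median of $\widehat\sigma_n/2$, $\widetilde\sigma_n$ and $2\widehat\sigma_n$ is a monotone estimator of order $r$ with the same breakdown point as $\widehat\sigma_n$. Under the assumptions of Theorem 4.3 with standard normal errors, both estimators are consistent, so this median equals $\widetilde\sigma_n$ with probability tending to one.

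## 5. Concluding remarks

Higher orders lose robustness when each window is reduced to a single linear combination of all its responses. Keeping several contrasts makes it possible to separate an outlier from its neighbors, and the best breakdown point then increases to $1/2$.

For $p\ge2$ and for lattices, our upper bounds cover monotone estimators only. We do not know whether Theorem 4.2 has an analogue with threshold $d/(m+d)$ when $p\ge2$. We have also not treated outliers in the design points, or computed the maximum bias below the breakdown point.

## Appendix

**Lemma A.1.** *For each family $\mathcal C$ there is a finite set $\mathcal D$ of nonzero forms in its span such that, with $\eta(y)=\min_{\ell\in\mathcal D}|\ell(y)|$, the following hold for all $k$, $y$ and $z\in\mathcal N_k(y)$.*

(a) *The family $\{c\in\mathcal C:|c(z)|<\eta(y)\}$ has rank at most $k$.*

(b) *If $\mathcal C=\mathcal C_{r,p}$, at most $dk$ of the ranges $R_{ij}(z)$ are smaller than $\eta(y)$.*

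**Proof.** For each index set $S$ and each linearly independent collection $c_0,\dots,c_{|S|}$ in $\mathcal C$, choose a combination $\ell=\sum_t\alpha_tc_t$ with $\sum_t|\alpha_t|=1$ whose coefficients vanish on $S$. Independence gives $\ell\ne0$. Let $\mathcal D$ be the set of these forms. If $z=y$ outside $S$, then

$$\eta(y)\le|\ell(y)|=|\ell(z)|\le\max_t|c_t(z)|,$$

which proves (a).

For (b), let $E=\{\max J:\ \Delta_J\in\mathcal C_{r,p},\ |\Delta_Jz|<\eta(y)\}$. Forms with different last indices are independent, so $|E|\le k$ by (a).

Suppose that exactly $e\ge1$ ranges of $W_i$ are smaller than $\eta(y)$. Since $R_{ij}$ is nonincreasing in $j$, we have $R_{i,d-e}(z)<\eta(y)$. So there is a set $I\subset W_i$ of $p+e$ points with $|\Delta_Jz|<\eta(y)$ for all $J\subset I$. The last $e$ points of $I$ belong to $E\cap[i+p,i+r]$. An index lies in $[i+p,i+r]$ for at most $d$ values of $i$, and summing over $i$ gives (b). □

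**Proof of Proposition 3.1.** Let $S$ attain $\kappa=\kappa(\mathcal C)$. Choose coordinates whose columns form a basis of the column space of the coefficient matrix of $\mathcal C_S$. By changing only these coordinates, we obtain $z\in\mathcal N_\kappa(y)$ with $c(z)=0$ for all $c\in\mathcal C_S$.

A real vector space is not a finite union of proper subspaces. Hence there is a vector $v$ supported on $S$ with $c(v)\ne0$ for all $c\in\mathcal C\setminus\mathcal C_S$. Given $\lambda>0$, for all large $M$ we have $|c(z)|\le\lambda|c(y+Mv)|$ for every $c\in\mathcal C$, and so $T(z)\le\lambda T(y+Mv)$. Therefore $T(z)=0$ or $T(y+Mv)\to\infty$. As $y+Mv\in\mathcal N_\kappa(y)$, this proves the bound.

Now let $T=T_{\mathcal C,\kappa}$ and $z\in\mathcal N_{\kappa-1}(y)$. Taking for $S$ the replaced indices gives $T(z)\le\max_{c\in\mathcal C}|c(y)|$. Every $S$ with $|S|<\kappa$ has $\operatorname{rank}\mathcal C_S\ge\kappa$, so Lemma A.1(a) gives $T(z)\ge\eta(y)$. Finally, $\eta$ is positive outside finitely many hyperplanes. □

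**Proof of Theorem 3.1.** (a) Write $k^*=\alpha d+\beta$ with $0\le\beta<d$. Mark the first $\beta$ indices. Then repeat $\alpha$ times the pattern of $p$ unmarked indices followed by $d$ marked ones, stopping if $n$ is reached. Leave all later indices unmarked. The marked set $S$ has at most $k^*$ elements.

Put $\ell=k^*+p\alpha$. The marking has period $m$ up to index $\ell+p$. A window containing an unmarked index $j\le\ell$ ends before $\ell+p$, because $j\le\ell-d$. Such a window contains only $p$ unmarked indices, too few to support a difference. Thus every form in $\mathcal C_S$ is supported on $\{\ell+1,\dots,n\}$. These forms annihilate polynomials of degree less than $p$, so

$$\operatorname{rank}\mathcal C_S\le\max(n-\ell-p,0)\le k^*.$$

Proposition 3.1 now applies.

(b) Let $T=T_{\mathcal C_{r,p},k^*}$, $k=k^*-1$ and $z\in\mathcal N_k(y)$. As before, $T(z)\le\max_J|\Delta_Jy|$. For the lower bound, fix $S$ with $|S|\le k$ and list its complement as $t_1<t_2<\cdots$. Call $l>p$ a *break* if $t_l-t_{l-p}>r$. In that case the interval $(t_{l-p},t_l)$ contains at least $d$ points of $S$.

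Set $l_0=1$, and let $l_{e+1}$ be the first break not smaller than $l_e+p$, as long as one exists. The intervals attached to $l_1,l_2,\dots$ are disjoint, so there are at most $\lfloor k/d\rfloor$ of them. Cutting the list just before $t_{l_1},t_{l_2},\dots$ leaves at most $1+\lfloor k/d\rfloor$ pieces. Within a piece, any $p+1$ successive elements lie in a window.

By the definition of $k^*$, the number of unreplaced indices outside $S$ is at least

$$n-2k>p\,(1+\lfloor k/d\rfloor).$$

So some piece $I$ contains a set $J$ of $p+1$ unreplaced indices. Let $J'$ range over the sets of $p+1$ successive elements of $I$. The $|I|-p$ forms $\Delta_{J'}$ are independent, so they span all forms supported on $I$ that annihilate polynomials of degree less than $p$. Hence

$$|\Delta_Jy|=|\Delta_Jz|\le C\max_{J'}|\Delta_{J'}z|.$$

There are finitely many pairs $(I,J)$, so $C$ can be taken to depend only on the design. Every $\Delta_{J'}$ belongs to $(\mathcal C_{r,p})_S$. Therefore $T(z)\ge\min_J|\Delta_Jy|/C>0$.

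(c) The $n-r$ forms are independent, and an index belongs to at most $m$ of their supports. Thus $|S|\le k$ implies $\operatorname{rank}\mathcal C_S\ge\max(n-r-mk,0)$. Equality holds for $S=\{m,2m,\dots,km\}\cap[1,n]$. So $\kappa$ is the least $k$ with $n-r-mk\le k$. □

**Proof of Theorem 3.2.** We may assume $0\in W$. Join two sites when their difference lies in $W-W$. If $V\setminus S$ has $t$ connected components, then $\operatorname{rank}\mathcal C(W)_S=n-|S|-t$.

For a component $C$, put $e(C)=|C-W|-|C|-r$. List $C$ as $u_1<u_2<\cdots$ and $-W$ as $v_1<\dots<v_m$, in lexicographic order. The chain

$$u_1+v_1<\dots<u_1+v_m<u_2+v_m<u_3+v_m<\cdots$$

shows that $e(C)\ge0$. If $|C|\ge2$ and $e(C)=0$, it must coincide with the equally long chain

$$u_1+v_1<u_2+v_1<\dots<u_2+v_m<u_3+v_m<\cdots.$$

In that case $v_{j+1}-v_j=u_2-u_1$ for all $j$, and $W$ is an arithmetic progression.

The sets $C-W$ are disjoint subsets of $V-W$, which has $n+o(n)$ points. Let $D$ be the sum of all the $e(C)$ plus the number of points of $V-W$ that these sets leave uncovered. Counting gives $rt=|S|-D+o(n)$, uniformly in $S$. Equivalently,

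$$r\operatorname{rank}\mathcal C(W)_S+(r+1)|S|=rn+D+o(n). \tag{A.1}$$

Since $D\ge0$, we get $\liminf\kappa/n\ge r/(2r+1)$.

Suppose that the translates $u+W$, $u\in A$, tile. Then $A$ has density $1/m$ and no two of its points are joined. Take a sub-box $B\subset V$ with $mn/(2r+1)+o(n)$ sites, and let $S=B\setminus A$. Then $|S|=rn/(2r+1)+o(n)$. All but $o(n)$ points of $A\cap B$ are isolated in $V\setminus S$, so the rank is at most $n-|B|+o(n)=rn/(2r+1)+o(n)$. This proves the first assertion.

Conversely, suppose that $\kappa/n\to r/(2r+1)$ along a subsequence. We show that $W$ tiles. Arithmetic progressions tile, so assume that $W$ is not one. For optimal sets $S$, (A.1) gives $D=o(n)$ and $t=n/(2r+1)+o(n)$. Each component with more than one point has $e(C)\ge1$. Hence the set $A$ of isolated sites has $n/(2r+1)+o(n)$ elements, and the union $C^*$ of the other components satisfies

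$$|(C^*-W)\setminus C^*|\le mD=o(n).$$

It follows that $X=A-W$ differs from $V\setminus C^*$ in $o(n)$ points. It also follows that translation by any $w\in W$ changes $C^*$ in only $o(n)$ points, as it does $V$. Thus $|X\,\triangle\,(X-w)|=o(n)$ for $w\in W$, and therefore for each fixed $w$ in the group $H$ generated by $W$.

Since $|X|$ is of order $n$, every finite subset of $H$ has a translate inside $X$ for large $n$. But $X$ is a disjoint union of translates of $-W$. So every finite subset of $H$ can be covered by disjoint translates of $-W$ lying in $H$. A diagonal argument gives a tiling of $H$ by $-W$. Reflecting it and repeating it on the cosets of $H$ shows that $W$ tiles $\mathbb Z^q$. □

**Proof of Theorem 4.1.** All sums run over active windows. By **H2**, for $0<u\le1$ the $\lceil uN\rceil$ largest weights can be taken on consecutive windows, and their sum tends to $Q(u)$. Consequently, for $u>0$,

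$$0\le\rho_i\le1,\quad\sum_i\rho_i\le uN\quad\Longrightarrow\quad\sum_iw_i\rho_i\le Q(u)+o(1). \tag{A.2}$$

In the first two steps, $z$ is any element of $\mathcal N_{\lfloor\epsilon N\rfloor}(Y)$. The events and constants used do not depend on $z$.

*No explosion if $\epsilon<(d/m)Q^{-1}(b)$.* Choose $\delta>0$ with $Q(m\epsilon/d+\delta)+\delta<b$. The variables $R_{i0}(Y)$ are $r$-dependent and uniformly tight. By Chebyshev's inequality there is a constant $C$ such that, with probability tending to one, at most $\delta N$ of them exceed $C$.

If $R_{i0}(Y)\le C$ and $W_i$ contains $t_i$ replaced responses, then $R_{ij}(z)\le C$ for $j\ge t_i$. Also $\sum_it_i\le m\epsilon N$. So the proportions $\rho_i$ of the ranges of $W_i$ that exceed $C$ at $z$ satisfy $\sum_i\rho_i\le(m\epsilon/d+\delta)N$. By (A.2),

$$\lambda_n(s;z)\le Q(m\epsilon/d+\delta)+\chi\big(C/(as)\big)+o(1).$$

For a large fixed $s$ this is eventually less than $b$, and then $\widehat\sigma_n(x;z)\le s$.

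*No implosion if $\epsilon<Q^{-1}(1-b)$.* Choose $\delta\in(0,1)$ with $(1-\delta)(1-Q(\epsilon+3\delta))>b$. Cut the indices into consecutive blocks of a fixed length $L>r/\delta$. For large $n$, at most $\delta N$ active windows are not contained in a block.

Let $\eta$ be the function of Lemma A.1 for $\mathcal C_{r,p}$ on $L$ equispaced points. It is continuous, and it is unchanged when a constant is added to all coordinates. Since $F_0$ is continuous, there is $\eta_0>0$ with

$$P\big(\eta(\sigma(x)U_1,\dots,\sigma(x)U_L)\le\eta_0\big)<\delta.$$

Call a block *bad* if $\eta\le\eta_0$ at its uncontaminated responses. By **H3**, for large $n$ each block that meets an active window is bad with probability less than $\delta$. The blocks are independent, so with probability tending to one the bad blocks contain at most $2\delta N$ active windows.

Apply Lemma A.1(b) to each of the other blocks. The proportions $\rho_i$ of the ranges of $W_i$ that are below $\eta_0$ at $z$ then satisfy $\sum_i\rho_i\le(\epsilon+3\delta)N$. By (A.2),

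$$\lambda_n(s;z)\ge\chi\big(\eta_0/(as)\big)\big(1-Q(\epsilon+3\delta)-o(1)\big).$$

For a small fixed $s$ this eventually exceeds $b$, and then $\widehat\sigma_n(x;z)\ge s$.

*Sharpness.* If $\epsilon>Q^{-1}(1-b)$, choose $u$ with $Q^{-1}(1-b)<u<\min(\epsilon,1)$. Replace by zero the $\lceil uN\rceil+r$ responses in the $\lceil uN\rceil$ heaviest windows. For large $n$ and all $s$, we get $\lambda_n\le1-Q(u)+o(1)<b$, so the estimate is zero.

If $\epsilon>(d/m)Q^{-1}(b)$, choose $u$ with $Q^{-1}(b)<u<\min(m\epsilon/d,1)$. Let $S$ consist of the indices in the $\lceil uN\rceil$ heaviest windows that lie in $d$ fixed residue classes modulo $m$. For large $n$, $|S|\le\epsilon N$. Moreover, $S$ meets every set of $p+1$ points in one of these windows. Take $v$ supported on $S$ as in the proof of Proposition 3.1. As $M\to\infty$, all ranges of these windows diverge at $Y+Mv$. Their total weight exceeds $b$, so the estimate diverges.

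This proves (4). Concavity gives $Q(u)\ge u$ on $[0,1]$, with equality at an interior point only for the uniform kernel. Also, $\min(db/m,1-b)$ has its unique maximum $d/(m+d)$ at $b=m/(m+d)$. The last assertion follows. □

**Proof of Theorem 4.2.** Fix an integer $L\ge1$. Divide the indices into alternating *long* blocks of length $Lm+r$ and *short* blocks of length $Lr$. Call positions $m,2m,\dots,Lm$ of a long block its *anchors*. A window inside a long block contains exactly one anchor. A window that meets two blocks contains no anchor, and no window meets three blocks.

Give each block a variable $A$ with law $F_0$, and each non-anchor index $j$ a variable $\zeta_j$ with law $F_0$. Take all of these independent of each other and of the errors. Let $\tau_M$ be the total variation distance between $F_0$ and the law of $A+U_1/M$. Continuity of translations in $L^1$ and dominated convergence give $\tau_M\to0$. At each anchor $j$, generate $\zeta_j$ from $A+U_j/M$ and fresh randomness by a maximal coupling, so that

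$$\zeta_j\sim F_0,\qquad P(\zeta_j\ne A+U_j/M)=\tau_M.$$

On the indices of active windows, define $Z_j$ as follows, where $A$ belongs to the block of $j$. Leave the other responses unchanged.

| | Long block | Short block |
|---|---|---|
| $\sigma\equiv1$ | $M(\zeta_j-A)$ | $U_j$ |
| $\sigma\equiv M$ | $MU_j$ | $MA+\zeta_j$ |

In the first row, an anchor keeps its original value $U_j$ unless the coupling fails. The proportions of replaced responses in the two rows therefore converge in probability to

$$\frac{Lr+r+L\tau_M}{L(2r+1)+r}\qquad\text{and}\qquad\frac{Lr}{L(2r+1)+r}.$$

Both are smaller than $\epsilon$ for a large fixed $L$ and all large $M$.

The vector of differences of each window has the same law in both rows:

- Inside a short block, the responses are independent $F_0$ variables plus a common shift.
- Inside a long block, they are $M$ times independent $F_0$ variables plus a common shift. Independence holds in the first row because the window contains only one anchor.
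- Across two blocks there is no anchor. Adding $MA$, with the $A$ of the long block, to the responses of the first row gives $M\zeta_j$ on the long side and $MA+U_j$ on the short side, with all these variables independent. This is the law of the second row.

These laws depend only on the position of the window modulo $L(2r+1)+r$. Let $\nu_M$ be their average over one period. The weights are unimodal and their maximum tends to zero, so all residue classes have the same limiting weight. Hence $E\int f\,d\Pi_n(Z)\to\int f\,d\nu_M$ in both rows. The dependence has finite range, so the variance is $O(\sum_iw_i^2)=o(1)$. □

**Proof of Theorem 4.3.** Since $u\chi'(u)$ is bounded and continuous, $\Lambda$ is continuously differentiable on $(0,\infty)$. If $\Lambda(t)<1$, then some $tR_{1j}(\mathbf U_1)/a$ lies in $(0,u_0)$ with positive probability, so $\Lambda'(t)>0$. Thus $s_n$ is unique and lies between the smallest and the largest active $\sigma(x_i)$. This gives $s_n=\sigma(x)+O(h_n)$.

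Fix $t\neq0$ and put $s=s_n(1+t\sqrt{c_n})$. Since $\lambda_n$ is continuous and nonincreasing in $s$, we have $\widehat\sigma_n(x;Y)\le s$ if and only if $\lambda_n(s;Y)\le b$.

The function $\Psi$ is bounded, Lipschitz and unchanged by a common shift of its arguments. Using $\min(1,u)\le\sqrt u$ and $c_n\ge1/N$, we obtain

$$E\Big|\lambda_n(s;Y)-\sum_iw_i\Psi\big(\sigma(x_i)\mathbf U_i/s\big)\Big|\le C\,E\min\Big(1,\frac{1+\|\mathbf U_1\|}n\Big)=O(n^{-1/2})=o(\sqrt{c_n}).$$

By the mean value theorem, the sum on the left has expectation $b-t\sqrt{c_n}\,(\Lambda'(1)+o(1))$. The variables $\Psi(\sigma(x_i)\mathbf U_i/s)-\Psi(\mathbf U_i)$ are $r$-dependent and tend to zero in $L^2$, uniformly over active windows. Their weighted sum therefore has variance $o(c_n)$, and

$$c_n^{-1/2}\big(\lambda_n(s;Y)-b\big)=c_n^{-1/2}\sum_iw_i\big(\Psi(\mathbf U_i)-b\big)-t\Lambda'(1)+o_p(1).$$

By **H2**, $\max_iw_i=O(1/N)$ and $\sum_i(w_i-w_{i+l})^2=O(N^{-2})$ for fixed $l$. Hence $c_n^{-1}\sum_iw_iw_{i+l}\to1$, and the variance of the first term on the right tends to $v$. Its summands are centered and $r$-dependent, they are bounded by a sequence tending to zero, and their variances have a bounded sum. The central limit theorem for such arrays (Orey, 1958) gives the limit $\mathrm N(0,v)$; for $v=0$, Chebyshev's inequality suffices. Thus

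$$P(\widehat\sigma_n(x;Y)\le s)\to P\big(\mathrm N(0,v)\le t\Lambda'(1)\big),$$

and the result follows because $s_n\to\sigma(x)$. □
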